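# Tight bounds for deterministic online splitting in high-dimensional sparse time-varying optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online splitting methods track the minimizers of time-varying, $\ell_1$-regularized, strongly convex quadratics by solving a few linear systems per round. Given bounds on the drift of the primal and dual solutions, we determine, up to universal constants, the best tracking error and dynamic regret attainable with $r$ linear solves per round. The lower bounds hold for deterministic learners, when the horizon and the dimension are large enough. They allow arbitrary step sizes, preconditioners and active-set steps. If only the current cost can be queried, the optimal error is governed, between two saturation levels, by the geometric mean of the two drifts, whereas the usual contraction analysis gives their sum. Suitably tuned averaged versions of online Douglas–Rachford splitting and FISTA attain it. If past costs can also be queried and $r\ge2$, a different law holds, with exponents $1/3$ and $2/3$.

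## 1 Introduction

In sparse time-varying optimization, a learner follows the minimizers of a sequence of $\ell_1$-regularized costs, with time for only a few iterations on each. Fosson [1] studies this problem for strongly convex quadratics. The centralized algorithms in [1] are online iterative soft thresholding (O-IST) and online Douglas–Rachford splitting (O-DR), both with $r$ iterations per round. The dynamic regret of O-DR is bounded through the path lengths of the minimizers and of the fixed points of the splitting. The latter also move with the dual solutions.

Like related analyses of online ADMM and proximal methods [3–6], the argument in [1] combines a contraction with the triangle inequality. It therefore charges a weighted sum of the primal and dual drifts. The available lower bounds do not say whether this is necessary. Those in [8, 10] ignore the computational budget, and the one in [7] concerns gradient methods on smooth costs.

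This paper determines how far such guarantees can be improved. Let the Hessians have spectrum in $[\sigma,\beta]$, and let the primal and dual solutions move by at most $a>0$ and $b>0$ per round. Set

$$\kappa=\frac\beta\sigma,\qquad J=\frac{\kappa}{r^2},\qquad \rho=\frac{b}{a\sqrt{\sigma\beta}}.$$

We prove that the optimal root-mean-square tracking error and the optimal regret per round have orders

$$N_*a\qquad\text{and}\qquad \beta N_*a^2+\sqrt{N_*}\,ab,$$

respectively. We call $N_*$ the *lag*. It equals

$$N_{\rm run}=\max\big\{1,\min\{J,\sqrt{J\rho}\}\big\}\quad\text{or}\quad N_{\rm rec}=\max\big\{1,\sqrt J\min\{1,\rho^{2/3}\}\big\}.\tag{1}$$

The first value applies if the solves involve only the current cost, as in [1]. The second applies if they may involve past costs and $r\ge2$. For instance, let $r=1$ and $b=\beta a$. The contraction argument gives an error of order $\kappa a$ for both O-IST and O-DR, whereas the optimal order with the same access is $\kappa^{3/4}a$.

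The upper bounds hold in every dimension, with a tuning that uses $\sigma,\beta,\rho$. The lower bounds require a deterministic learner that accesses the Hessians only through linear solves, a horizon $T\ge2\max\{1,J\}$, and a dimension that is large in terms of all other parameters.

Section 2 formalizes the problem. Sections 3 and 4 present and analyze the algorithms. Sections 5 and 6 do the same for the adversarial sequence. Examples and conclusions follow.

## 2 Problem statement

For $t=1,\dots,T$ and $x\in\mathbb R^n$, let

$$f_t(x)=h_t(x)+g(x),\qquad h_t(x)=\tfrac12x^TQ_tx+\phi_t^Tx,\qquad g(x)=\lambda\|x\|_1,\quad\lambda>0.$$

**Assumption 1.** Each $Q_t$ is symmetric, and $\sigma I\preceq Q_t\preceq\beta I$ with $\sigma>0$.

This assumption holds throughout. We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_Q^2=x^TQx$, and $\mathbb S_\tau$ for soft thresholding at level $\tau$. The letters $c,C$ denote positive universal constants.

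The primal solution $x_t^\star$ minimizes $f_t$, and the dual solution is $u_t^\star=-\nabla h_t(x_t^\star)\in\partial g(x_t^\star)$. With step size $\gamma$, the fixed point used in [1] is $x_t^\star-\gamma u_t^\star$. The learner starts from a given pair $(x_0^\star,u_0^\star)$ with $u_0^\star\in\partial g(x_0^\star)$, for example $(0,0)$. Any initial error thus counts as a first increment.

### 2.1 Performance metrics

The action $x_t$ is played before anything about $f_t$ is revealed. We consider

$$\mathbf{Reg}_T^d=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^\star)\big),\qquad \mathbf{Err}_T=\sum_{t=1}^T\|x_t-x_t^\star\|^2.$$

The drifts are $\Delta^x_t=\|x_t^\star-x_{t-1}^\star\|$ and $\Delta^u_t=\|u_t^\star-u_{t-1}^\star\|$. The squared path lengths are $S_x=\sum_t(\Delta_t^x)^2$ and $S_u=\sum_t(\Delta_t^u)^2$.

Since $u_t^{\star T}x_t^\star=g(x_t^\star)$, we have

$$f_t(x)-f_t(x_t^\star)=\tfrac12\|x-x_t^\star\|_{Q_t}^2+D_t(x),\qquad D_t(x)=\sum_{l=1}^n\big(\lambda|x_l|-u_{t,l}^\star x_l\big).\tag{2}$$

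Every summand of $D_t$ is nonnegative.

### 2.2 Learners with a budget of linear solves

In a *solve* with $h_s$, the learner chooses a symmetric $M\succeq0$, a vector $q$ and a nonempty affine subspace $\mathcal A$. It receives

$$y=\operatorname*{argmin}_{x\in\mathcal A}\Big[h_s(x)+\tfrac12x^TMx+q^Tx\Big]\qquad\text{and}\qquad\nabla h_s(y).$$

This covers gradients ($\mathcal A$ is a point), resolvents in any metric, reweighted least-squares steps, and exact minimization on a guessed support with guessed signs.

After playing $x_t$, the learner sees $\phi_t$ and performs $r$ adaptively chosen solves. A *running* learner uses $h_t$ in all of them. A learner *with recall* may use any $h_s$ with $s\le t$. Both may store all past answers and perform unlimited further computation. O-IST and O-DR are running learners.

### 2.3 Summary of previous literature

Table 1 compares the available results. The authors of [8, 9] bound the regret by the squared path length for smooth costs with small gradients at the minimizers. In our setting, that role is played by $S_x$ and $S_u$ together.

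| Source | Method or class | Lag |
|---|---|---|
| [1, 6] | O-IST | $O(\kappa/r)$ |
| [1, 2] | O-DR, best step size | $O(\sqrt J(1+\rho))$ |
| [7] | gradient methods with recall, smooth costs, $r=1$ | $\Theta(\sqrt\kappa)$ |
| [8, 10] | no computational limit | $\Omega(1)$ |
| Theorems 2, 3 | deterministic running learners | $\Theta(N_{\rm run})$ |
| Theorems 2, 3 | deterministic learners with recall, $r\ge2$ | $\Theta(N_{\rm rec})$ |

*Table 1. Tracking error divided by $a$, for $r\le\sqrt\kappa$. The first two rows give the orders produced by the cited contraction arguments. The last two assume large $n$ and $T$.*

## 3 AO-DR and AO-FISTA: averaged online algorithms

Both algorithms perform $r$ classical iterations and play the last thresholded iterate. They start the next round from an average of three points.

**Algorithm 1 (AO-DR).** Choose $N\in[1,J]$, and put $N'=J/N$ and $\gamma=1/(r\sigma N)$. Initialize $x_1=x_0^\star$ and $\omega_1=(w_1,v_1)=(x_0^\star,u_0^\star)$. In round $t$:

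1. Set $\mathring\omega_0=\omega_t$, where $\mathring\omega_j=(\mathring x_j,\mathring u_j)$.
2. For $j=0,\dots,r-1$, compute
$$\begin{aligned}y_j&=(I+\gamma Q_t)^{-1}(\mathring x_j-\gamma\mathring u_j-\gamma\phi_t),\\ \mathring x_{j+1}&=\mathbb S_{\gamma\lambda}[y_j+\gamma\mathring u_j],\\ \mathring u_{j+1}&=\mathring u_j+(y_j-\mathring x_{j+1})/\gamma.\end{aligned}$$
3. Set $x_{t+1}=\mathring x_r$ and $\omega_{t+1}=\frac13(\mathring\omega_0+\widehat\omega+\mathring\omega_r)$, where $\widehat\omega=(\widehat x,\widehat u)=\frac1r\sum_{j<r}\mathring\omega_j$.

**Algorithm 2 (AO-FISTA).** Let $\zeta_1=1$ and $\zeta_{j+1}=\frac12\big(1+\sqrt{1+4\zeta_j^2}\big)$. Initialize $x_1=w_1=x_0^\star$. In round $t$:

1. Set $\mathring x_0=\mathring z_0=w_t$.
2. For $j=1,\dots,r$, compute
$$\begin{aligned}y_j&=(1-1/\zeta_j)\mathring x_{j-1}+\mathring z_{j-1}/\zeta_j,\\ \mathring x_j&=\mathbb S_{\lambda/\beta}[y_j-\nabla h_t(y_j)/\beta],\\ \mathring z_j&=\mathring x_{j-1}+\zeta_j(\mathring x_j-\mathring x_{j-1}).\end{aligned}$$
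3. Set $x_{t+1}=\mathring x_r$ and $w_{t+1}=\frac13(\mathring x_0+\mathring x_r+\mathring z_r)$.

For AO-FISTA we put $\omega_t=w_t$, $N=\max\{1,J\}$ and $\gamma=0$, so that the terms containing $v_t$ or $N'$ below are absent.

### 3.1 Related literature

Step 2 of AO-DR is Douglas–Rachford splitting with relaxation $1/2$, in its ADMM form. O-DR uses relaxation $1$. Our potential function is the classical one for ADMM [11]. The improvement comes from showing that its primal and dual parts are dissipated at different rates, $1/N$ and $1/N'$, and charging each drift to its own rate.

Step 2 of AO-FISTA is FISTA. Let $F$ be the sum of a convex function with $\beta$-Lipschitz gradient and a closed proper convex function, and let $x^\star$ minimize $F$. Then FISTA satisfies

$$\frac{2\zeta_j^2}{\beta}\big(F(\mathring x_j)-F(x^\star)\big)+\|\mathring z_j-x^\star\|^2\le\|\mathring x_0-x^\star\|^2,\qquad\zeta_j\ge\frac{j+1}2.\tag{3}$$

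See [12, proof of Theorem 4.4] and [13, proof of Theorem 10.34].

## 4 Dynamic regret analysis for AO-DR and AO-FISTA

We first reduce the regret to two quantities:

$$\mathrm{Gap}=\sum_t\big(f_t(x_{t+1})-f_t(x_t^\star)\big),\qquad\mathrm{Mov}=\sum_t\|x_{t+1}-x_t\|^2.$$

**Lemma 1.** If $x_1=x_0^\star$, then $\mathbf{Reg}_T^d\le3\,\mathrm{Gap}+\beta\,\mathrm{Mov}+2\sqrt{\mathrm{Mov}\,S_u}$.

*Proof.* Fix a coordinate $l$. If $|x_{t+1,l}-x_{t,l}|\le|x_{t,l}|/2$, the two entries have the same sign. The $l$th summand of $D_t(x_t)$ is then at most twice that of $D_t(x_{t+1})$.

Otherwise $|x_{t,l}|\le2|x_{t+1,l}-x_{t,l}|$. The summand then exceeds that of $D_{t-1}(x_t)$ by at most $2|x_{t+1,l}-x_{t,l}|\,|u^\star_{t,l}-u^\star_{t-1,l}|$. Hence

$$D_t(x_t)\le2D_t(x_{t+1})+D_{t-1}(x_t)+2\|x_{t+1}-x_t\|\Delta_t^u.$$

Also, $\frac12\|x_t-x_t^\star\|_{Q_t}^2\le\|x_{t+1}-x_t^\star\|_{Q_t}^2+\beta\|x_{t+1}-x_t\|^2$. Sum over $t$, using (2), $D_0(x_1)=0$ and Cauchy–Schwarz. ∎

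Define

$$V_t(w,v)=\|w-x_t^\star\|^2+\gamma^2\|v-u_t^\star\|^2,\qquad d_t=V_t(\omega_t)-V_t(\omega_{t+1}),\qquad d_0=0.$$

**Lemma 2.** For both algorithms, and for an arbitrary state $\omega_t$, we have $d_t\ge0$ and:

- (a) $\|x_{t+1}-w_t\|\le3\sqrt{d_t}$ and $\|x_{t+1}-w_{t+1}\|\le3\sqrt{d_t}$;
- (b) $\|w_t-x_t^\star\|\le7\sqrt{Nd_t}$ and $\gamma\|v_t-u_t^\star\|\le7\sqrt{N'd_t}$;
- (c) $f_t(x_{t+1})-f_t(x_t^\star)\le20\beta d_t$.

*Proof.* In any Euclidean norm,

$$\Big\|\frac{z_1+z_2+z_3}3\Big\|^2=\frac13\sum_i\|z_i\|^2-\frac19\sum_{i<i'}\|z_i-z_{i'}\|^2.\tag{4}$$

*AO-DR.* Put

$$X_j=\mathring x_j-x_t^\star,\quad U_j=\gamma(\mathring u_j-u_t^\star),\quad Y_j=y_j-x_t^\star,\quad P_j=\gamma Q_tY_j.$$

The updates give $X_j-Y_j=U_j+P_j=:Z_j$ and $X_{j+1}+U_{j+1}=Y_j+U_j$. Expanding the squares,

$$\delta_j:=V_t(\mathring\omega_j)-V_t(\mathring\omega_{j+1})=\|Z_j\|^2+2Y_j^TP_j+2X_{j+1}^TU_{j+1}.\tag{5}$$

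All three terms are nonnegative, the last because $\mathring u_{j+1}\in\partial g(\mathring x_{j+1})$.

Let $\delta=\sum_j\delta_j$. By convexity, $V_t(\widehat\omega)\le V_t(\mathring\omega_0)$. Thus (4) shows that $\delta\le3d_t$. It also shows that $\mathring\omega_0,\widehat\omega,\mathring\omega_r$ are pairwise within $3\sqrt{d_t}$ in the norm defining $V_t$. This proves (a).

Next, $Y_j^TP_j$ is at least $\gamma\sigma\|Y_j\|^2$ and at least $\|P_j\|^2/(\gamma\beta)$. Since $\gamma\sigma=1/(rN)\le1$ and $\gamma\beta=rN'\ge1$, identity (5) gives

$$\|X_j\|^2\le2rN\delta_j,\qquad\|U_j\|^2\le2rN'\delta_j.$$

Averaging over $j$ yields $\|\widehat x-x_t^\star\|^2\le6Nd_t$ and $\gamma^2\|\widehat u-u_t^\star\|^2\le6N'd_t$. Now (b) follows from the triangle inequality.

Finally, $(\mathring u_r-u_t^\star)^Tx_t^\star\le0$, so

$$D_t(\mathring x_r)=(\mathring u_r-u_t^\star)^T\mathring x_r\le X_r^TU_r/\gamma\le\tfrac32\beta d_t.$$

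Moreover,

$$\|X_r\|_{Q_t}\le\sqrt\beta\,\big(\|\mathring x_r-\mathring x_0\|+\|Z_0\|\big)+\|Y_0\|_{Q_t}\le\big(3+\sqrt3+\sqrt{3/2}\big)\sqrt{\beta d_t}\le6\sqrt{\beta d_t}.$$

With (2), these two bounds prove (c).

*AO-FISTA.* The point $\mathring x_r$ is a convex combination of $\mathring z_1,\dots,\mathring z_r$. Hence $V_t(\mathring x_r)\le V_t(\mathring x_0)$ by (3). As before, (4) gives (a) and $V_t(\mathring x_0)-V_t(\mathring z_r)\le3d_t$. By (3),

$$f_t(\mathring x_r)-f_t(x_t^\star)\le\frac{3\beta d_t}{2\zeta_r^2},$$

which proves (c). Strong convexity then gives $\|\mathring x_r-x_t^\star\|^2\le12Jd_t$, and (b) follows from (a). ∎

**Theorem 1.** Let

$$\Gamma=NS_x+\frac{J^2}{N^3}\frac{S_u}{\sigma\beta}\quad\text{for AO-DR},\qquad\Gamma=NS_x\quad\text{for AO-FISTA}.$$

Then, in every dimension,

$$\mathbf{Err}_T\le CN\Gamma,\qquad\mathbf{Reg}_T^d\le C\big(\beta\Gamma+\sqrt{\Gamma S_u}\big).\tag{6}$$

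*Proof.* In both cases $\Gamma=NS_x+\gamma^2N'S_u$. Let $W=\sum_td_t$. Since $V_0(\omega_1)=0$, telescoping and Lemma 2(b) give

$$\begin{aligned}W&\le\sum_t\big(V_t(\omega_t)-V_{t-1}(\omega_t)\big)\\&\le2\sum_t\big(\|w_t-x_t^\star\|\Delta_t^x+\gamma^2\|v_t-u_t^\star\|\Delta_t^u\big)\le14\sqrt{2W\Gamma}.\end{aligned}\tag{7}$$

Thus $W\le392\Gamma$. By Lemma 2,

$$\|x_t-x_t^\star\|\le3\sqrt{d_{t-1}}+7\sqrt{Nd_t},\qquad\|x_{t+1}-x_t\|\le3\sqrt{d_t}+3\sqrt{d_{t-1}}.$$

Therefore $\mathbf{Err}_T\le100NW$, $\mathrm{Mov}\le36W$ and $\mathrm{Gap}\le20\beta W$. Lemma 1 concludes the proof. ∎

Unlike the regret bound in [1], (6) has no factor $\lambda\sqrt n$ and needs no bound on the minimizers.

### 4.1 Using past costs

With recall, a second process can work on one cost for several rounds. This idea comes from the long-step method of [7]. We use it to produce *anchors* for the algorithms above. Assume $J\ge1$, and let $L=\lceil4\sqrt J\rceil$.

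**Lemma 3.** With recall and $r$ solves per round, one can compute before each round $t$ a point $\bar w_t$ such that $\sum_t\|\bar w_t-x_t^\star\|^2\le9L^2S_x$. Alternatively, one can compute $\bar v_t$ such that $\sum_t\|\bar v_t-u_t^\star\|^2\le9L^2S_u$.

*Proof.* Divide time into phases of $L$ rounds, and take $x_0^\star$ as the first anchor. During each phase, run $rL\ge4\sqrt\kappa$ FISTA steps on its first cost, starting from the current anchor. The result is the next anchor. By (3) and strong convexity, this halves the distance to the minimizer of that cost.

Let $E_i$ be the distance from the anchor of phase $i$ to the last primal solution before that phase. Let $\Pi_i$ be the sum of $\Delta_t^x$ over the phase. Then $E_1=0$ and $E_{i+1}\le E_i/2+\Pi_i$, so $\sum_iE_i^2\le4\sum_i\Pi_i^2$. The total squared error is at most

$$L\sum_i(E_i+\Pi_i)^2\le9L\sum_i\Pi_i^2\le9L^2S_x.$$

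For the second claim, $u_t^\star$ minimizes $\frac12\|u+\phi_t\|^2_{Q_t^{-1}}$ over $[-\lambda,\lambda]^n$. This problem has condition number at most $\kappa$, and each gradient costs one solve. The same argument applies. ∎

Let $\omega_t'=(w_t',v_t')$ now denote the state delivered by Step 3 of the previous round, or by the initialization. The anchored algorithms start round $t$ from the following states:

- *anchored AO-DR:* $w_t=w_t'$ and $v_t=(1-\frac1L)v_t'+\frac1L\bar v_t$;
- *anchored AO-FISTA:* $w_t=(1-\frac1L)w_t'+\frac1L\bar w_t$.

Each uses $2r$ solves per round.

**Proposition 1.** Anchored AO-DR satisfies (6) with $\Gamma=NS_x+\gamma^2LS_u$. Anchored AO-FISTA satisfies (6) with $L$ in place of $N$ and $\Gamma=LS_x$.

*Proof.* Lemma 2 holds with $\omega'_{t+1}$ in place of $\omega_{t+1}$, and $W\le\sum_t(V_t(\omega_t)-V_{t-1}(\omega_t'))$. For anchored AO-DR, write

$$v_t-u_t^\star=\big(1-\tfrac1L\big)(v_t'-u_{t-1}^\star)+\tfrac1L\big[\bar v_t-u_t^\star-(L-1)(u_t^\star-u_{t-1}^\star)\big].$$

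By convexity,

$$\|v_t-u_t^\star\|^2\le\big(1-\tfrac1L\big)\|v_t'-u_{t-1}^\star\|^2+\tfrac2L\|\bar v_t-u_t^\star\|^2+2L(\Delta_t^u)^2.\tag{8}$$

Treating the primal part as in (7), we obtain $W\le14\sqrt{WNS_x}+20\gamma^2LS_u$. Hence $W\le C\Gamma$, and the rest of the proof of Theorem 1 is unchanged.

For anchored AO-FISTA, the primal version of (8) gives

$$W+\frac1L\sum_t\|w_t'-x_{t-1}^\star\|^2\le20LS_x.$$

Since $\|x_t-w_t'\|\le3\sqrt{d_{t-1}}$, we get $\mathbf{Err}_T\le CL^2S_x$. By Lemma 3,

$$\sum_t\|w_t-w_t'\|^2=L^{-2}\sum_t\|\bar w_t-w_t'\|^2\le CS_x.$$

Thus $\mathrm{Mov}\le CLS_x$ and $\mathrm{Gap}\le C\beta LS_x$, and Lemma 1 applies. ∎

**Theorem 2.** Let $N_*=N_{\rm run}$ for running learners, and $N_*=N_{\rm rec}$ for learners with recall and $r\ge2$. In each class there is a deterministic learner with $r$ solves per round such that, whenever $S_x\le Ta^2$ and $S_u\le Tb^2$,

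$$\mathbf{Err}_T\le CTN_*^2a^2,\qquad\mathbf{Reg}_T^d\le CT\big(\beta N_*a^2+\sqrt{N_*}\,ab\big).$$

*Proof.* If $J<1$, use AO-FISTA. Suppose now that $J\ge1$.

In the running case, use AO-FISTA if $\rho\ge J$. Otherwise use AO-DR with $N=N_{\rm run}\ge\sqrt{J\rho}$. Then $\Gamma\le Ta^2(N+J^2\rho^2/N^3)\le2TNa^2$.

With recall, first allow $2r$ solves. If $\rho\ge1$, use anchored AO-FISTA, noting that $L\le5\sqrt J$. Otherwise use anchored AO-DR with $N=N_{\rm rec}$. Since $\gamma^2=J/(\sigma\beta N^2)$,

$$\Gamma\le Ta^2\big(N+5J^{3/2}\rho^2/N^2\big)\le6TNa^2.$$

Replacing $r$ by $\lfloor r/2\rfloor$ restores the budget and multiplies $N_{\rm rec}$ by at most $3$. ∎

## 5 An adversarial sequence

We place the solutions along a chain, of which each solve uncovers one link. Chains with alternating block structures are used for static lower bounds in [15, 16]. Choosing directions orthogonal to past queries goes back to [14], and moving the minimizer along a chain appears in [7].

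Two further ingredients are needed here. The primal and dual solutions must move at different speeds, and the chain must resist arbitrary metrics. The latter is achieved by Lemma 5(b).

### 5.1 Two facts from linear algebra

The first is a standard interpolation fact.

**Lemma 4.** Let $K\ge1$, and let two vectors of a Euclidean space satisfy

$$Kx^Ty\ge\|x\|^2+\|y\|^2.\tag{9}$$

Then $Qx=y$ for some symmetric $Q$ with spectrum in $[1/K,K]$.

*Proof.* If $x=0$, then $y=0$ and we take $Q=I$. Otherwise put $k_\pm=(K\pm1/K)/2$. Then

$$\|y-k_+x\|^2-k_-^2\|x\|^2=\|x\|^2+\|y\|^2-2k_+x^Ty\le0.$$

Hence $y-k_+x=\varrho Ox$, with $0\le\varrho\le k_-$ and $O$ a reflection or the identity. Take $Q=k_+I+\varrho O$. ∎

**Lemma 5.** Given $d$ and $\varepsilon>0$, the following holds for all large enough $m$. Let $\mathcal P\subset\mathbb R^n$ consist of $m$ orthonormal vectors, and let $\mathcal S$ be a subspace of dimension at most $d$.

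- (a) Some unit vector orthogonal to $\mathcal S$ is within $\varepsilon$ of an element of $\mathcal P$.
- (b) For every symmetric $G$, there are two such vectors $e\perp e'$ with $e^TGe=e'^TGe'$.

*Proof.* The squared norms of the projections of the elements of $\mathcal P$ onto $\mathcal S$ sum to at most $d$. One projection therefore has norm at most $\sqrt{d/m}$. Removing it and normalizing proves (a).

For (b), fix a large integer $\nu$. Repeated use of (a) gives orthonormal $z_1,\dots,z_\nu\perp\mathcal S$, each within $\varepsilon/2$ of $\mathcal P$. Order them so that $g_i=z_i^TGz_i$ is nondecreasing. Some $i\in\{2,\dots,\nu-2\}$ satisfies

$$g_{i+1}-g_i\le\frac{g_\nu-g_1}{\nu-3}.$$

At least one of $g_\nu-g_i$ and $g_{i+1}-g_1$ is at least $(g_\nu-g_1)/2$. Replacing $G$ by $-G$ and reversing the order if necessary, assume it is the first.

Let $z(\vartheta)=z_i\cos\vartheta\pm z_\nu\sin\vartheta$, with the sign that makes the cross term nonnegative. For $\vartheta\in[0,\pi/2]$,

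$$z(\vartheta)^TGz(\vartheta)\ge g_i+(g_\nu-g_i)\sin^2\vartheta.$$

By continuity, the left side equals $g_{i+1}$ at some $\vartheta$ with $\sin^2\vartheta\le2/(\nu-3)$. For $\nu$ large in terms of $\varepsilon$, take $e=z(\vartheta)$ and $e'=z_{i+1}$. ∎

### 5.2 Profiles

Dividing all costs by $\sqrt{\sigma\beta}$ leaves $J$ and $\rho$ unchanged. We therefore assume

$$\sigma=1/K,\qquad\beta=K=r\sqrt J,\qquad\rho=b/a.$$

Put $\ell=2r$, $a_0=a/10$ and $\psi_N(\tau)=(1-\tau/N)_+$. Let $N_*$ be the lag (1) of the class under consideration. We define three nonincreasing profiles $\xi,\upsilon,\pi$ on $[0,\infty)$.

*Case 0: $N_*<2\cdot10^4$.* Take $N=H=1$, $\xi=\upsilon=0$, $\theta=a_0/\sqrt r$ and $\pi=\theta\mathbf 1_{[0,1)}$.

Otherwise, put $N=\lfloor N_*/10^4\rfloor\ge2$ and $A=a_0\sqrt{N/\ell}$, and distinguish two cases.

*Case 1: running learners.* Take $N'=\lceil2J/N_*\rceil$, $A'=A\sqrt{N/N'}$ and $\xi=A\psi_N$. From $N_*\le J$ and $N_*^2\le J\rho$, we get

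$$N'\ge2,\qquad K\ge24\ell\sqrt{NN'},\qquad N/N'\le\rho.\tag{10}$$

*Case 2: learners with recall.* Take $N'=\lfloor\sqrt J/24\rfloor$, $A'=AN/N'$ and $\xi=A\psi_N+A'\psi_{N'}$. Then

$$K\ge12\ell N',\qquad(N/N')^{3/2}\le\min\{1,\rho\}.\tag{11}$$

In Cases 1 and 2, complete the definition by

$$\upsilon=A'\psi_{N'},\qquad\theta=\xi(1),\qquad\pi=\min\{\xi,\theta\},\qquad H=\max\{N,N'\}.$$

In every case, the profiles vanish on $[H,\infty)$, we have $\pi=\theta$ on $[0,1)$, and

$$N\ge\frac{N_*}{2\cdot10^4},\qquad H\le\max\{1,J\},\qquad r\theta^2\ge\frac{Na_0^2}8.\tag{12}$$

### 5.3 Costs

Fix an integer $k$ with $\max\{\upsilon(0),b\}\le2\lambda\sqrt k$, and let $n\ge3mk$. Choose $3m$ disjoint sets of $k$ coordinates. We call their normalized indicator vectors *atoms*. Split them into a pool $\mathcal P_0$ of size $m$ and a pool $\mathcal P_1$ of size $2m$. Set

$$\bar x=\theta\sum_{\chi\in\mathcal P_1}\chi,\qquad(x_0^\star,u_0^\star)=(\bar x,\lambda\mathbf 1).$$

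Consider the indices $i=(s-1)\ell+j$, with $1\le s\le T+H$ and $0\le j<\ell$. We say that $i$ belongs to *group* $s$. Its *depth* at time $t$ is $\tau_{t,i}=(s-t)_++j/\ell$.

For $\varepsilon<1/2$, an *$\varepsilon$-frame* is an orthonormal family, orthogonal to $\bar x$, consisting of:

- vectors $e_i,e_i'$ for every index $i$, each within $\varepsilon$ of an atom of $\mathcal P_0$;
- a vector $p_i$ for every index with $j<r$, within $\varepsilon$ of the negative of an atom of $\mathcal P_1$.

We put $p_i=0$ when $j\ge r$. By orthogonality, distinct frame vectors have distinct atoms. With $\mu_t=\min\{1,t/H\}$, define

$$\Xi_t=\mu_t\sum_i\big(\xi(\tau_{t,i})e_i+\pi(\tau_{t,i})p_i\big),$$

$$\Upsilon_t=\mu_t\sum_i\upsilon(\tau_{t,i})e_i'-\mathbf 1_{t\ge H}\,\frac b{4\sqrt r}\sum_{i\in\text{group }t}p_i.$$

Let $e_i^\pm=(e_i\pm e_i')/\sqrt2$. The *links* $\mathcal L_i=\operatorname{span}\{e_{i-1}^+,e_i^-,p_i\}$ are mutually orthogonal. Put $i_t=(t-1)\ell+r$. The *blocks* at time $t$ are the links with $i\ge i_t$, except that in Case 1 all links with $i\ge t\ell$ are merged into one block.

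**Lemma 6.** For $1\le t\le T$, the projections of $\Xi_t$ and $\Upsilon_t$ onto each block satisfy (9).

*Proof.* In Case 0 the projections vanish. In the other cases we may omit the common factor $\mu_t$. For a link $\mathcal L_i$, let $\tau=\tau_{t,i-1}$ and $\tau'=\tau_{t,i}=\tau+1/\ell$. The inner product of the projections is $\Theta/2$, where

$$\Theta=\xi(\tau)\upsilon(\tau)-\xi(\tau')\upsilon(\tau').$$

Their squared norms sum to at most $2\xi(\tau)^2+\upsilon(\tau)^2$. It thus suffices to prove $K\Theta\ge4(\xi(\tau)^2+\upsilon(\tau)^2)$.

In Case 1, the unmerged links have $\tau'<1$, where both ramps are at least $1/2$. Hence

$$\Theta\ge\frac{AA'}{2\ell}\Big(\frac1N+\frac1{N'}\Big)=\frac{A^2+A'^2}{2\ell\sqrt{NN'}},$$

and (10) applies. In the merged block, only the direction $e^+_{t\ell-1}$ contributes to the inner product, which is at least $AA'/8$. The squared norms sum to at most

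$$2\ell NA^2+\ell N'A'^2=3\ell AA'\sqrt{NN'}.$$

Again (10) gives (9).

In Case 2, we have $\psi_{N'}\ge\psi_N$ and $AA'/N=A^2/N'$. Therefore

$$\Theta\ge\big(\xi(\tau)-\xi(\tau')\big)\upsilon(\tau)\ge\frac{A^2\psi_N(\tau)^2+A'^2\psi_{N'}(\tau)^2}{\ell N'}\ge\frac{\xi(\tau)^2+\upsilon(\tau)^2}{3\ell N'},$$

and (11) concludes the proof. ∎

On each block, let $Q_t$ be the operator from Lemma 4 that maps the projection of $\Xi_t$ to that of $\Upsilon_t$. Its matrix in frame coordinates is fixed in advance. Let $Q_tp_i=Kp_i$ for $i$ in group $t$, and let $Q_t$ be the identity on the remaining orthogonal complement. Assumption 1 holds.

Finally, set $\phi_t=\Upsilon_t-Q_t\Xi_t-\bar x-\lambda\mathbf 1$. Since $Q_t\bar x=\bar x$,

$$\nabla h_t(x)=Q_t(x-\bar x-\Xi_t)+\Upsilon_t-\lambda\mathbf 1.\tag{13}$$

The vector $\Upsilon_t-Q_t\Xi_t$ vanishes on every block, and the last group has zero coefficients. Thus **$\phi_t$ depends only on frame vectors with index smaller than $i_t$.**

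## 6 Dynamic regret analysis for the adversarial sequence

Below, the constants in $O(\varepsilon)$ may depend on all parameters except $m$, $n$ and the learner. Replace each frame vector by its signed atom to obtain $\Xi_t^\circ$ and $\Upsilon_t^\circ$. Put $x_t^\circ=\bar x+\Xi_t^\circ$ and $u_t^\circ=\lambda\mathbf 1-\Upsilon_t^\circ$.

**Lemma 7.** For every $\varepsilon$-frame, $\|x_t^\star-x_t^\circ\|+\|u_t^\star-u_t^\circ\|=O(\varepsilon)$. If $\varepsilon$ is small enough, then $\Delta_t^x\le a$ and $\Delta_t^u\le b$ for all $t$.

*Proof.* We have $x_t^\circ\ge0$ and $0\le\Upsilon_t^\circ\le2\lambda\mathbf 1$, and these vectors have disjoint supports. Hence $u_t^\circ\in\partial g(x_t^\circ)$. By (13),

$$u_t^\star-u_t^\circ=-Q_t(x_t^\star-x_t^\circ)+O(\varepsilon).$$

Take the inner product with $x_t^\star-x_t^\circ$. Monotonicity of $\partial g$ gives $\|x_t^\star-x_t^\circ\|=O(\varepsilon)$, and the dual estimate follows.

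It remains to bound the increments of $\Xi_t^\circ$ and $\Upsilon_t^\circ$ strictly below $a$ and $b$. In Case 0 they are at most $a_0$ and $\sqrt2\,b/4$.

Otherwise, consider the coefficient vector $z_t=(A\psi_N(\tau_{t,i}))_i$. In one round at most $\ell N$ entries change, each by at most $A/N$. So $\|z_t-z_{t-1}\|\le a_0$. The factor $\mu_t$ changes only for $t\le H$, and then

$$(\mu_t-\mu_{t-1})\|z_{t-1}\|\le A\sqrt{2\ell H}/H\le\sqrt2\,a_0.$$

This ramp therefore contributes at most $3a_0$ to an increment. Likewise, $A'\psi_{N'}$ contributes at most $3b_0$, where $b_0=A'\sqrt{\ell/N'}$. The coefficients given by $\pi$ obey the bounds for those given by $\xi$, since truncation increases neither values nor differences.

In Case 1, $b_0=a_0N/N'$. In Case 2, $b_0=a_0(N/N')^{3/2}\le a_0$. By (10) and (11), $b_0\le b/10$ in both cases. The primal increments are thus at most $6\sqrt2\,a_0<a$, and the dual increments are at most $3b_0+\sqrt2\,b/4<b$. ∎

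The next lemma hides the chain from the learner.

**Lemma 8.** Fix $\varepsilon$, and let $m$ be large enough. For every deterministic learner of the class under consideration, there is an $\varepsilon$-frame such that, in every round $t$:

- (a) $x_t$ is orthogonal to all frame vectors of the groups $s\ge t$;
- (b) the atoms of the vectors $p_i$ of group $t$ are among the $m$ atoms $\chi\in\mathcal P_1$ with the largest $\chi^Tx_t$.

*Proof.* We simulate the learner and choose the frame as we go. We maintain a subspace $\mathcal S$, initially spanned by $\bar x$. Every new frame vector is chosen orthogonal to $\mathcal S$ and then added to it. The dimension of $\mathcal S$ stays bounded in terms of $r,T,H$, so Lemma 5 always applies.

When $x_t$ is played, add it to $\mathcal S$. Use Lemma 5(a) to choose all frame vectors for the first $r$ indices of group $t$, respecting (b). This determines $\phi_t$, which we reveal.

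The $r$ solves of the round correspond to the indices $i=i_t,\dots,t\ell-1$. Suppose that the solve with index $i$ uses $h_s$ and $(M,q,\mathcal A)$. The link $\mathcal L_i=\operatorname{span}\{e_{i-1}^+,e_i^-\}$ is a block of $Q_s$. In Case 1 this holds because $s=t$.

Let $Q'$ be obtained from $Q_s$ by replacing this block and all later ones by the identity. Define $Q''$ in the same way, but keep the block $\mathcal L_i$. The matrix $Q'$ is already determined, and so is the answer $y'$ for the data $(Q',\phi_s)$. Let the columns of $Z$ be a basis of the direction space of $\mathcal A$, and put

$$G=Z\big(Z^T(Q'+M)Z\big)^{-1}Z^T,$$

with $G=0$ if $\mathcal A$ is a point.

Add $y'$ and $Ge_{i-1}^+$ to $\mathcal S$. Then choose $e_i,e_i'$ by Lemma 5(b). As $G$ is symmetric,

$$e_i^{+T}Ge_i^-=\tfrac12\big(e_i^TGe_i-e_i'^TGe_i'\big)=0.$$

Now $Q''$ is determined. Let $y$ be the answer for $(Q'',\phi_s)$. Subtracting the two optimality conditions gives

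$$y=y'-G(Q''-Q')y\in y'+\operatorname{span}\{Ge_{i-1}^+,Ge_i^-\}.$$

Hence $y\perp e_i^+$. Return $y$ and $Q''y+\phi_s$ to the learner, and add $y$ to $\mathcal S$.

After round $T$, complete the frame by Lemma 5(a). The blocks after $\mathcal L_i$ lie in the span of $e_i^+$ and of vectors chosen after $y$. They are therefore orthogonal to $y$, and $Q_sy=Q''y$. Thus every answer is correct for the final sequence.

Being deterministic, the learner behaves on that sequence exactly as in the simulation. Properties (a) and (b) hold by construction. ∎

**Theorem 3.** Fix $0<\sigma\le\beta$, $\lambda,a,b>0$, $r\ge1$ and $T\ge2\max\{1,J\}$. Let $N_*=N_{\rm run}$ for running learners and $N_*=N_{\rm rec}$ for learners with recall. There is $n_0$ with the following property.

For every $n\ge n_0$ and every deterministic learner with $r$ solves per round, there are an initial pair and a sequence satisfying Assumption 1, with $\Delta_t^x\le a$ and $\Delta_t^u\le b$ for all $t$, such that

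$$\|x_t-x_t^\star\|\ge cN_*a,\qquad f_t(x_t)-f_t(x_t^\star)\ge c\big(\beta N_*a^2+\sqrt{N_*}\,ab\big)$$

in at least $T/2$ rounds.

*Proof.* Take $\varepsilon$ small, then $m$ large, and use the frame of Lemma 8. Lemma 7 gives the drift bounds. Fix $t\ge H$. By (12), there are at least $T/2$ such rounds.

By Lemmas 7 and 8(a), the coordinates of $x_t^\star-x_t$ along the frame vectors of groups $s\ge t$ equal those of $\Xi_t$, up to $O(\varepsilon)$. In Case 0, the squares of the latter sum to $a_0^2$. In the other cases, they sum to at least

$$A^2\sum_{i=0}^{\ell N}\Big(1-\frac i{\ell N}\Big)^2\ge\frac{N^2a_0^2}3.$$

With (12), this proves the first inequality.

For the second, put $R=\frac12Kr\theta^2+\frac18b\sqrt r\,\theta$. By (12), it suffices to show that the left side is at least $R-O(\varepsilon)$. If $\|x_t-x_t^\star\|^2\ge2KR$, this follows from (2). We may therefore assume

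$$\|x_t-x_t^\circ\|\le\sqrt{2KR}+1.\tag{14}$$

The $r$ vectors $p_i$ of group $t$ are eigenvectors of $Q_t$ with eigenvalue $K$. Hence

$$\tfrac12\|x_t-x_t^\star\|_{Q_t}^2\ge\tfrac12Kr\theta^2-O(\varepsilon).$$

Each of their atoms $\chi$ satisfies $\chi^Tx_t\ge\theta/2$. Otherwise, by Lemma 8(b), at least $m$ atoms of $\mathcal P_1$ would have $\chi^Tx_t<\theta/2$. All but at most $r(T+H)$ of them have $\chi^Tx_t^\circ=\theta$, which contradicts (14) for large $m$.

Let $\mathcal B$ be the union of the supports of these $r$ atoms. As $x_t^\circ$ vanishes on $\mathcal B$, (14) bounds the restriction of $x_t$ to $\mathcal B$. Keeping only these summands of $D_t$ and using Lemma 7, we find

$$D_t(x_t)\ge\sum_{l\in\mathcal B}(\lambda-u_{t,l}^\star)x_{t,l}\ge\frac b{4\sqrt r}\cdot\frac{r\theta}2-O(\varepsilon).$$

Adding the two estimates in (2) completes the proof. ∎

Theorems 2 and 3 match. They also determine the price of reducing the dependence on the dual path length.

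**Corollary 1.** Let $J\ge1$. Suppose that a deterministic running method guarantees $\mathbf{Err}_T\le C_x^2S_x+C_u^2S_u$ for all dimensions, horizons and initial pairs, with $C_x,C_u>0$. Then

$$C_x\ge cJ\qquad\text{or}\qquad C_xC_u\ge\frac{cJ}{\sqrt{\sigma\beta}}.$$

The same holds for a guarantee of the form $\sum_t\|x_t-x_t^\star\|\le\sum_t(C_x\Delta_t^x+C_u\Delta_t^u)$.

*Proof.* In both cases, Theorem 3 gives $C_xa+C_ub\ge ca\min\{J,\sqrt{J\rho}\}$. Take $b=aC_x/C_u$. ∎

For squared path lengths, Theorem 1 attains this whole trade-off. AO-DR has $C_x=O(N)$ and $C_u=O(J/(N\sqrt{\sigma\beta}))$ for any $N\in[1,J]$. AO-FISTA has $C_x=O(J)$ and $C_u=0$.

## 7 Examples

### 7.1 A fixed budget

Table 2 evaluates (1) for $r=2$ and large $\kappa$. The contraction bound for O-DR has the optimal order when $b=\sqrt{\sigma\beta}\,a$. At $b=\sigma a$ and at $b=\beta a$, even the better of the two contraction bounds loses a factor $\kappa^{1/4}$ against the best running learner.

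| $b/a$ | $\sigma$ | $\sqrt{\sigma\beta}$ | $\beta$ | $\beta\sqrt\kappa$ |
|---|---|---|---|---|
| Better of the O-IST and O-DR bounds | $\kappa^{1/2}$ | $\kappa^{1/2}$ | $\kappa$ | $\kappa$ |
| Optimal, running | $\kappa^{1/4}$ | $\kappa^{1/2}$ | $\kappa^{3/4}$ | $\kappa$ |
| Optimal, with recall | $\kappa^{1/6}$ | $\kappa^{1/2}$ | $\kappa^{1/2}$ | $\kappa^{1/2}$ |

*Table 2. Order of the lag.*

### 7.2 Retuning O-DR is not enough

Take $n=r=1$, $Q_t=\sigma$ and $\phi_t=(-1)^tb/2$, with $b\le2\lambda$. Then $x_t^\star=0$, and the dual drift is $b$. Run the O-DR iteration of [1] from zero, with any step size $\gamma$. As long as its thresholding step returns zero,

$$(1+\gamma\sigma)x_{t+1}=(\gamma\sigma-1)x_t-\gamma(-1)^tb.$$

This recursion is stable, so the thresholding step always returns zero if $b$ is small enough. It follows that $|x_t|\to b/(2\sigma)$, regardless of $\gamma$. By Theorem 1, AO-DR with $\gamma=1/\beta$ has root-mean-square error $O(b/\sqrt{\sigma\beta})$ on the same sequence.

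## 8 Conclusions

For deterministic learners in high dimension and over long horizons, one quantity, the lag (1), determines both the optimal tracking error and the optimal dynamic regret. Averaged classical methods with fixed scalar step sizes attain it, with anchors when past costs are available and $r\ge2$. Preconditioning and active-set steps therefore improve the worst case by at most a constant factor. Our lower bounds do not cover randomized learners or fixed dimensions, and we have no matching upper bound for recall with $r=1$. Tuning without knowledge of $\rho$ also remains open.

## References

[1] S. M. Fosson. Centralized and distributed online learning for sparse time-varying optimization. arXiv:2001.11939, 2020.

[2] P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Trans. Autom. Control*, 62, 2017.

[3] Q. Ling and A. Ribeiro. Decentralized dynamic optimization through the alternating direction method of multipliers. *IEEE Trans. Signal Process.*, 62(5):1185–1197, 2014.

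[4] A. Simonetto. Time-varying convex optimization via time-varying averaged operators. arXiv:1704.07338, 2017.

[5] Y. Zhang, E. Dall'Anese, and M. Hong. Online proximal-ADMM for time-varying constrained convex optimization. arXiv:2005.03267, 2020.

[6] R. Dixit, A. S. Bedi, R. Tripathi, and K. Rajawat. Online learning with inexact proximal online gradient descent algorithms. *IEEE Trans. Signal Process.*, 67(5):1338–1352, 2019.

[7] L. Madden, S. Becker, and E. Dall'Anese. Bounds for the tracking error of first-order online optimization methods. arXiv:2003.02400, 2020.

[8] L. Zhang, T. Yang, J. Yi, R. Jin, and Z.-H. Zhou. Improved dynamic regret for non-degenerate functions. In *Proc. NIPS*, 2017.

[9] P. Zhao and L. Zhang. Improved analysis for dynamic regret of strongly convex and smooth functions. In *Proc. L4DC*, 2021.

[10] H. Hadiji, S. Sachs, and C. Guzmán. Tracking solutions of time-varying variational inequalities. arXiv:2406.14059, 2024.

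[11] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. *Found. Trends Mach. Learn.*, 3(1):1–122, 2011.

[12] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2(1):183–202, 2009.

[13] A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

[14] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. In *Proc. NIPS*, 2015.

[16] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *Proc. NIPS*, 2016.
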